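\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Optimal Control of Connected Automated Vehicles at Signal-Free
Intersections: An Elementary Proof of Continuity Between Unconstrained and
Safety-Constrained Arcs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the analysis of Zhang and Cassandras for Connected Automated
Vehicles (CAVs) with double-integrator dynamics that minimize travel time and
squared acceleration on the approach to a signal-free intersection. We give an
elementary proof of their theorem that a piecewise continuous optimal control
has no jump where an unconstrained arc meets an arc on which only the minimum
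following distance constraint is active. The proof compares the optimal speed
profile with one explicit competitor. It uses no multipliers and no smoothness
of the vehicle ahead, and it gives continuity at any time lying between two
times at which the control is continuous and the speed and control bounds are
inactive. We also include short, self-contained proofs of their other four
theorems, under the hypotheses stated with each.
\end{abstract}

\section{Introduction}

At an intersection without traffic lights, safety and efficiency depend on how
the approaching vehicles coordinate their motion. When these are Connected
Automated Vehicles (CAVs), each can compute its own trajectory from information
about a few others. Doing this on line calls for explicit solutions. These are
assembled from constrained and unconstrained arcs, so one must know how the
arcs fit together.

Malikopoulos et al.\ \cite{MCZ} developed such a decentralized framework for
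energy minimization, and turns were introduced in \cite{ZMC}. Zhang and
Cassandras \cite{ZC} then optimized travel time and energy jointly and added a
comfort criterion for turning. The main structural result of their constrained
analysis \cite[Thm.~3]{ZC} is that the optimal acceleration is continuous where
an unconstrained arc meets an arc on which the rear-end safety constraint is
the only active one. Their proof starts from the costate and Hamiltonian jump
conditions of \cite{BH}. It assumes that the acceleration of the vehicle ahead
is continuous and appeals to an induction along the lane. Jump conditions also
underlie the continuity results in \cite{MBC} and the general one of Beaver and
Malikopoulos \cite[Cor.~2]{BM}. These derivations are brief once the multipliers
are available, but the existence of multipliers, with a nonzero coefficient on
the cost, is a substantial input. Hager \cite{Hager} and Bonnans \cite{Bonnans}
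proved Lipschitz continuity of optimal controls for general systems under
independence conditions on the active constraints.

A second approach comes from obstacle problems for beams and plates
\cite{Cimatti,CF}, and is the closest to ours. Variations directed away from
the obstacle show that the fourth derivative of the minimizer is a distribution
of one sign, hence a measure, and in one dimension continuity of the second
derivative follows. Kamm et al.\ \cite{KTD} recently used this method for two
robots avoiding a collision. Applied to a CAV, it needs the regularity theory of
such distributions, and it needs the speed and control bounds to be inactive
near the time in question.

The contribution of this paper is a proof that needs neither multipliers nor
distributions. A jump in acceleration is a corner in the speed profile. We round
the corner with a small triangle and restore the distance traveled with an
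opposite triangle elsewhere. This lowers the energy, and it is safe if the speed
is reduced first and increased later. Rounding a corner is the classical idea
behind the Weierstrass--Erdmann conditions \cite{GF}, and moving away from the
obstacle is the idea of the second approach above. Our part is to combine them
in one competitor that respects all five inequality constraints. As a result,
any constraints may be active at the junction, provided that there is a time on
each side at which the speed and control bounds are inactive.

Our Theorems 1--5 correspond to those of \cite{ZC}. In Section II, we describe
the model and derive the safe entry times. In Section III, we obtain the
unconstrained solution and prove the continuity theorem. That proof, in
Section III-C, depends only on the problem statement in Section III-A. Section IV
treats the comfort problem and Section V gives two examples. Junctions with
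other constrained arcs are covered in the Appendix. No proof relies on a result
from the cited papers.

\section{The Intersection Model}

We use the model of \cite{ZC}. CAVs are numbered in their order of arrival at a
\emph{Control Zone} (CZ) of length $L$, which leads to a \emph{Merging Zone} (MZ)
where their paths may cross. CAV $i$ enters the CZ at $t_i^0$, enters the MZ at
$t_i^m$, and leaves it at $t_i^f=t_i^m+\Delta_i$ with speed $v_i^f>0$. Its
dynamics are
\begin{equation}
\dot p_i=v_i,\quad \dot v_i=u_i,\quad p_i(t_i^0)=0,\quad v_i(t_i^0)=v_i^0,
\label{dyn}
\end{equation}
with $v_i^0>0$. In the CZ it must obey the bounds
\begin{equation}
u_{min}\le u_i\le u_{max},\qquad v_{min}\le v_i\le v_{max},
\label{bounds}
\end{equation}
and the rear-end safety constraint
\begin{equation}
p_i(t)\le p_k(t)-\delta.
\label{safe}
\end{equation}
Here $\delta>0$, and $k$ is the CAV directly ahead on the same lane. If there is
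no such CAV, (\ref{safe}) is omitted. We write $t_i^L$ for the earliest arrival
time at the MZ that (\ref{bounds}) allows.

\subsection{Safety Constraints in the MZ}

The \emph{route} of a CAV is its pair of entry and exit lanes. The CAVs $j<i$
fall into four disjoint sets:

(1) $\mathcal E_i$, those with the exit lane of $i$;

(2) $\mathcal S_i$, those with the entry lane of $i$ and another exit lane;

(3) $\mathcal L_i$, those among the rest whose paths cross that of $i$;

(4) $\mathcal O_i$, all others.

\noindent Their largest elements are denoted by $e,s,l,o$. Let
$\Delta_j^\delta>0$ be the time CAV $j$ takes to advance by $\delta$ inside the
MZ, and let $\Delta_j>0$. The MZ constraints on CAV $i$ are
\begin{subequations}\label{mz}
\begin{align}
t_i^f&\ge t_j^f, && j<i,\label{mza}\\
t_i^m&\ge t_j^f, && j\in\mathcal L_i,\label{mzb}\\
t_i^f&\ge t_j^f+\delta/v_j^f, && j\in\mathcal E_i,\label{mzc}\\
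t_i^m&> t_k^m,\label{mzd}\\
t_i^m&\ge t_j^m+\Delta_j^\delta, && j\in\mathcal S_i.\label{mze}
\end{align}
\end{subequations}
They express first-in-first-out order, lateral safety, spacing at the exit, and
order and spacing at the entry.

\subsection{Safe Entry Times}

The next result shows that four predecessors suffice. Terms that refer to an
empty set are omitted.

\begin{theorem}
Suppose that $\Delta_j$ and $\Delta_j^\delta$ depend only on the route of $j$.
Every CAV $i$ satisfies (\ref{mz}) and $t_i^m\ge t_i^L$ if and only if every CAV
$i$ satisfies
\begin{multline}
t_i^m\ge\max\{t_i^L,\ t_e^f+\delta/v_e^f-\Delta_i,\ t_s^m+\Delta_s^\delta,\\
t_s^f-\Delta_i,\ t_l^f,\ t_o^f-\Delta_i\}.
\label{lower}
\end{multline}
The assumption on routes is not needed for (\ref{mza})--(\ref{mzc}).
\end{theorem}

\emph{Proof.} Each term after the first in (\ref{lower}) is an instance of
(\ref{mz}), which proves necessity. Conversely, (\ref{lower}) gives
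$t_i^f\ge t_j^f$ for $j=e,s,l,o$. One of these indices is $i-1$, so the exit
times are nondecreasing, which is (\ref{mza}). For $j\in\mathcal L_i$ we then
have $t_i^m\ge t_l^f\ge t_j^f$. For $j\in\mathcal E_i$, let $n\le i$ be the first
CAV after $j$ with the same exit lane. Since $j=\max\mathcal E_n$, we have
$t_i^f\ge t_n^f\ge t_j^f+\delta/v_j^f$.

It remains to treat the entry. Either $k=s$, or $k$ has the route of $i$ and
$\Delta_k=\Delta_i$. Thus (\ref{mzd}) follows from (\ref{lower}) or from
(\ref{mzc}). For $j\in\mathcal S_i$, let $n\le i$ be the first CAV behind $j$ on
its entry lane to take a different route. The CAV $r$ directly ahead of $n$ has
the route of $j$ and equals $\max\mathcal S_n$. By (\ref{mzd}) and (\ref{lower}),
$t_i^m\ge t_n^m\ge t_r^m+\Delta_r^\delta\ge t_j^m+\Delta_j^\delta$.
\hfill$\blacksquare$

\begin{remark}
The proof in \cite{ZC} derives (\ref{mza})--(\ref{mzc}), which take up our first
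paragraph. The assumption on routes, which agrees with the choice of crossing
times in the simulations of \cite{ZC}, lets us also verify the two entry
constraints.
\end{remark}

\section{Optimal Control in the CZ}

\subsection{Problem Statement}

We fix a CAV and drop its index. Given $\gamma\ge0$, it solves
\begin{equation}
\begin{aligned}
\min_u\ &\ \gamma\,(t^m-t^0)+\frac12\int_{t^0}^{t^m}u^2(t)\,dt\\
\text{s.t.}\ &\ (\ref{dyn}),\ (\ref{bounds}),\ (\ref{safe}),\ p(t^m)=L.
\end{aligned}
\label{P}
\end{equation}
The terminal time may be free, fixed, or restricted to an interval. This covers
problems $P_0$, $P_1$ and $P_2$ of \cite{ZC}. The position $p_k$ can be any given
continuous function of time. Controls are piecewise continuous, so that their
one-sided limits exist, and controls that differ at finitely many times are
identified. An optimal trajectory is denoted by $(p^*,v^*,u^*)$.

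An open time interval is an \emph{unconstrained arc} if (\ref{bounds}) and
(\ref{safe}) are strict on it. It is a \emph{safety-constrained arc} if
(\ref{safe}) is an equality and (\ref{bounds}) is strict on it, which is the case
analyzed in \cite[Thm.~3]{ZC}. A \emph{junction} is a time at which one arc ends
and another begins.

\subsection{Unconstrained Analysis}

\begin{theorem}
Suppose that $t^m$ is free and that (\ref{bounds}) and (\ref{safe}) are strict
along the optimal trajectory on $[t^0,t^m]$, one-sided limits included. Then
\begin{gather*}
u^*=at+b,\qquad v^*=\tfrac12at^2+bt+c,\\
p^*=\tfrac16at^3+\tfrac12bt^2+ct+d,
\end{gather*}
where $a,b,c,d$ and $t^m$ satisfy
\begin{equation}
\begin{gathered}
p^*(t^0)=0,\quad v^*(t^0)=v^0,\quad p^*(t^m)=L,\\
at^m+b=0,\qquad \gamma-\tfrac12b^2+ac=0.
\end{gathered}
\label{five}
\end{equation}
If $t^m$ is fixed instead, the same holds without the last equation.
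\end{theorem}

\emph{Proof.} Put $T=t^m-t^0$. The condition $p(t^m)=L$ reads
\[
\int_{t^0}^{t^m}(t^m-t)\,u(t)\,dt=L-v^0T.
\]
It is met by $\hat u=a(t-t^m)$ with $a=3(v^0T-L)/T^3$. Hence $u^*-\hat u$ is
orthogonal to $\hat u$ in $L^2$, and
\[
\|\hat u+\theta(u^*-\hat u)\|^2=\|\hat u\|^2+\theta^2\|u^*-\hat u\|^2.
\]
The constraints are strict, so the control on the left is feasible for $\theta$
slightly below $1$. Therefore $u^*=\hat u$, which gives the first four equations.
The cost is
\[
F(T)=\gamma T+\frac{3(L-v^0T)^2}{2T^3}.
\]
If $t^m$ is free, the formula for $\hat u$ remains feasible for nearby $T$, so
$0=F'(T)=\gamma+av^0-\frac12a^2T^2$. This is the last equation, because
$av^*-\frac12(u^*)^2$ is identically $ac-\frac12b^2$ and equals
$av^0-\frac12a^2T^2$ at $t^0$. \hfill$\blacksquare$

\subsection{Constrained Analysis}

We now come to the main result.

\begin{definition}
A time $\sigma\in(t^0,t^m)$ is \emph{slack} if $u^*$ is continuous at $\sigma$
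and the bounds (\ref{bounds}) are strict there. The safety constraint may be
active at $\sigma$.
\end{definition}

\begin{lemma}\label{key}
Let $\tau\in(t^0,t^m)$, let $D=u^*(\tau^+)-u^*(\tau^-)$, and let $\sigma\ne\tau$
be slack. Then $D(\tau-\sigma)\le0$. If (\ref{safe}) is strict on the closed
interval between $\sigma$ and $\tau$, then $D=0$.
\end{lemma}

\emph{Proof.} Suppose that $D\ne0$. Fix $0<\epsilon<\frac12$ such that
$u^*(\sigma)\pm\epsilon D$ lie strictly within the control bounds. For small
$h>0$, let $\psi(t)=\max\{h-|t|,0\}$ and consider the speed profile
\begin{equation}
v(t)=v^*(t)+\epsilon D\,[\psi(t-\tau)-\psi(t-\sigma)].
\label{competitor}
\end{equation}
The two triangles have the same area, so $t^m$ and the states at $t^0$ and $t^m$
are unchanged.

\emph{Energy.} The control changes by $\pm\epsilon D$ on four intervals of length
$h$. Since $u^*$ jumps by $D$ at $\tau$ and is continuous at $\sigma$, the cost
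changes by
\begin{multline*}
\int u^*(u-u^*)\,dt+\frac12\int(u-u^*)^2\,dt\\
=-\epsilon D^2h+2\epsilon^2D^2h+o(h),
\end{multline*}
which is negative for small $h$.

\emph{Bounds.} These hold near $\sigma$ by slackness and the choice of
$\epsilon$. On the two intervals adjacent to $\tau$, the new control is within
$o(1)$ of $u^*(\tau^-)+\epsilon D$ and $u^*(\tau^+)-\epsilon D$. Both values lie
strictly between $u^*(\tau^-)$ and $u^*(\tau^+)$, so the control bounds hold.
If $D>0$, the speed near $\tau$ rises by $O(h)$. This is allowed, since
$v^*(\tau)=v_{max}$ would force $u^*(\tau^-)\ge0\ge u^*(\tau^+)$. The case $D<0$
is symmetric.

\emph{Safety.} Integrating (\ref{competitor}) gives
\[
p(t)-p^*(t)=-\epsilon D\int_{t-\tau}^{t-\sigma}\psi(x)\,dx.
\]
If $D(\tau-\sigma)>0$, then $p\le p^*$, so (\ref{safe}) holds and optimality is
contradicted. In all cases, $p-p^*$ is $O(h^2)$ and vanishes at distance more
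than $h$ from the interval between $\sigma$ and $\tau$. Hence the same
contradiction arises if (\ref{safe}) is strict on that closed interval.
\hfill$\blacksquare$

\begin{theorem}\label{main}
An optimal control for (\ref{P}) is continuous at every time $\tau$ that lies
between two slack times. In particular, $u^*(\tau^-)=u^*(\tau^+)$ at every
junction of an unconstrained arc and a safety-constrained arc, in either order.
\end{theorem}

\emph{Proof.} By Lemma \ref{key}, the earlier slack time gives $D\le0$ and the
later one gives $D\ge0$. At such a junction, each of the two arcs contains a
slack time. \hfill$\blacksquare$

\begin{remark}
The acceleration of CAV $k$ does not appear in the proof, so no induction along
the lane is needed. Nothing is assumed about which constraints are active
between the two slack times. If the bounds are also strict at $\tau$, for both
limits of $u^*$, the step ``Bounds'' amounts to taking $\epsilon$ and $h$ small.
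\end{remark}

\section{Optimal Control in the MZ}

In the MZ, the times $t^m<t^f$ are fixed and the control is the jerk
$J=p^{(3)}$, which we take to be square integrable. For weights
$\rho_1,\rho_2>0$, the comfort problem of \cite{ZC} is
\begin{equation}
\begin{aligned}
\min_J\ &\ \frac12\int_{t^m}^{t^f}[\rho_1u^2(t)+\rho_2J^2(t)]\,dt\\
\text{given}\ &\ p(t^m),\ v(t^m),\ u(t^m),\ p(t^f),\ v(t^f),
\end{aligned}
\label{comfort}
\end{equation}
with no inequality constraints. We solve it by the orthogonality argument that
is standard for splines and goes back to Holladay \cite{Holladay}. Let
$A=\sqrt{\rho_1/\rho_2}$ and
\[
V=\operatorname{span}\{1,\,t,\,t^2,\,t^3,\,e^{At},\,e^{-At}\}.
\]

\begin{theorem}
Exactly one $p^*\in V$ satisfies the five boundary conditions in (\ref{comfort})
together with $J^*(t^f)=0$. It is the unique optimal trajectory for
(\ref{comfort}).
\end{theorem}

\emph{Proof.} Let
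$B(x,y)=\int_{t^m}^{t^f}(\rho_1\ddot x\ddot y+\rho_2x^{(3)}y^{(3)})\,dt$.
Take $x\in V$ with $x^{(3)}(t^f)=0$, and any $y$ whose five boundary values are
zero. The function $\rho_1\ddot x-\rho_2x^{(4)}$ is affine, so integration by
parts gives
\[
B(x,y)=\int_{t^m}^{t^f}(\rho_1\ddot x-\rho_2x^{(4)})\,\ddot y\,dt=0.
\]
Moreover, $B(y,y)>0$ unless $y=0$. Taking $y=x$ shows that the six homogeneous
conditions have only the zero solution in $V$. Since $\dim V=6$, the function
$p^*$ exists and is unique. Any other admissible trajectory is $p^*+y$ with $y$
as above, and it costs $\frac12B(y,y)$ more. \hfill$\blacksquare$

The formulas in \cite[Thm.~4]{ZC} express $p^*$ and its derivatives in another
basis of $V$.

\section{Examples}

\emph{Unconstrained trajectory.} For $\gamma>0$, the last equation in
(\ref{five}) is
\[
2\gamma T^4=3(L-v^0T)(3L-v^0T).
\]
On $(0,L/v^0]$, the derivative $F'$ increases from $-\infty$ to $\gamma$, and
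$F(T)>F(L/v^0)$ for larger $T$. Thus the unique root in $(0,L/v^0)$ minimizes
$F$, and the corresponding trajectory is optimal whenever it is feasible. With
$L=400$\,m, $\gamma=0.1$, $t^0=0$ and $v^0=10$\,m/s, we obtain $T\approx32.03$\,s
and $u^*\approx-0.0073t+0.23$, in agreement with \cite{ZC}.

\emph{Forced braking.} The earlier slack time in Theorem \ref{main} cannot be
dropped. Let $t^0=0$, $v^0=11$, $u_{min}=-1$, $u_{max}=1$, $v_{min}=5$,
$v_{max}=15$, $L=400$ and $p_k(t)-\delta=\frac12+10t$, with $t^m$ free. The bound
$u\ge-1$ gives $p(1)\ge10.5$, while safety requires $p(1)\le10.5$. Hence $u=-1$ on
$(0,1)$ and $v(1)=10$. From then on, $u=0$ uses no energy and reaches the MZ as
early as safety allows. The optimal control therefore jumps from $-1$ to $0$ at
$\tau=1$, although every time in $(1,t^m)$ is slack.

\section{Conclusions and Future Work}

We have shown by one explicit comparison that a piecewise continuous optimal
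control for (\ref{P}) is continuous between slack times. This contains the
junction theorem of \cite{ZC} and makes no use of the smoothness of the vehicle
ahead. The argument relies on the fact that falling back never violates a
distance constraint. For a speed-dependent headway, the speed added by the second
triangle can violate the constraint, and we leave that case for future work.

\appendices
\section{Junctions with Other Constrained Arcs}

Lemma \ref{key} also handles arcs on which a speed or control bound is active.

\begin{theorem}
Let $\tau\in(t^0,t^m)$ be an endpoint of an unconstrained arc, and suppose that
(\ref{safe}) is strict at $\tau$. Then $u^*(\tau^-)=u^*(\tau^+)$. In particular,
this applies to junctions with arcs on which $v^*=v_{max}$, when the safety
constraint is inactive.
\end{theorem}

\emph{Proof.} Apply the second assertion of Lemma \ref{key} with a slack time
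$\sigma$ on the unconstrained arc. \hfill$\blacksquare$

Finally, if the acceleration ahead is continuous, as assumed in the proof in
\cite{ZC}, the bounds may be active throughout the safety arc.

\begin{corollary}
Let $\tau$ be a junction of an unconstrained arc and an arc on which
(\ref{safe}) is an equality, whatever other constraints are active on the latter.
If $p_k$ is twice continuously differentiable near $\tau$, then
$u^*(\tau^-)=u^*(\tau^+)$.
\end{corollary}

\emph{Proof.} The gap $g=p_k-\delta-p^*\ge0$ vanishes on the constrained side, so
$g(\tau)=\dot g(\tau)=0$. The limit of $\ddot g$ from the unconstrained side is
therefore nonnegative. Hence the limit of $u^*$ from that side is at most
$\ddot p_k(\tau)$, which is its limit from the constrained side. This says that
$D(\tau-\sigma)\ge0$ for a slack time $\sigma$ on the unconstrained arc, and
Lemma \ref{key} gives $D=0$. \hfill$\blacksquare$

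\begin{thebibliography}{99}

\bibitem{MCZ} A. A. Malikopoulos, C. G. Cassandras, and Y. J. Zhang, ``A
decentralized energy-optimal control framework for connected automated vehicles
at signal-free intersections,'' \emph{Automatica}, vol. 93, pp. 244--256, 2018.

\bibitem{ZMC} Y. Zhang, A. A. Malikopoulos, and C. G. Cassandras,
``Decentralized optimal control for connected automated vehicles at
intersections including left and right turns,'' arXiv:1703.06956, 2017.

\bibitem{ZC} Y. Zhang and C. G. Cassandras, ``Decentralized optimal control of
connected automated vehicles at signal-free intersections including
comfort-constrained turns and safety guarantees,'' arXiv:1903.04600, 2019.

\bibitem{BH} A. E. Bryson and Y.-C. Ho, \emph{Applied Optimal Control}.
Hemisphere, 1975.

\bibitem{MBC} A. A. Malikopoulos, L. E. Beaver, and I. V. Chremos, ``Optimal time
trajectory and coordination for connected and automated vehicles,''
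\emph{Automatica}, vol. 125, 109469, 2021.

\bibitem{BM} L. E. Beaver and A. A. Malikopoulos, ``Optimal control of
differentially flat systems is surprisingly easy,'' \emph{Automatica}, vol. 159,
111404, 2024. Numbering as in arXiv:2103.03339.

\bibitem{Hager} W. W. Hager, ``Lipschitz continuity for constrained processes,''
\emph{SIAM J. Control Optim.}, vol. 17, pp. 321--338, 1979.

\bibitem{Bonnans} J. F. Bonnans, ``Lipschitz solutions of optimal control
problems with state constraints of arbitrary order,'' INRIA Research Report 7229,
2010.

\bibitem{Cimatti} G. Cimatti, ``The constrained elastic beam,''
\emph{Meccanica}, vol. 8, pp. 119--124, 1973.

\bibitem{CF} L. A. Caffarelli and A. Friedman, ``The obstacle problem for the
biharmonic operator,'' \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)}, vol. 6,
pp. 151--184, 1979.

\bibitem{KTD} J. Kamm, A. Terpin, and R. D'Andrea, ``A complete analytical
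characterization of optimal collision-free motion for two robots,''
arXiv:2610.41558, 2026.

\bibitem{GF} I. M. Gelfand and S. V. Fomin, \emph{Calculus of Variations}.
Prentice-Hall, 1963.

\bibitem{Holladay} J. C. Holladay, ``A smoothest curve approximation,''
\emph{Math. Tables Aids Comput.}, vol. 11, pp. 233--243, 1957.

\end{thebibliography}

\end{document}
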